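\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}

\title{A compactness proof of the algorithmic no-cloning theorem\\
for deterministic-control quantum Turing machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lemus, Faleiro, Mateus, Paunkovi\'c and Souto proved that, in the
deterministic-control quantum Turing machine model, duplicating an $n$-qubit
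state requires almost as long a program as preparing it. We give a short proof
that uses only the exact no-cloning theorem and compactness, with no estimates
on approximate cloning. It gives
$\K(\rho)\le\K(\rho\otimes\rho\mid\rho)+n+2\log n+O(1)$ for every pure or mixed
$n$-qubit state. This improves the original term $2n$ to $n$, and the new
coefficient is optimal. Separately, we show that the chain rule stated in the
same work fails for three-qubit states under its convention that a program
given a density matrix must accept every encoding of that matrix.
\end{abstract}

\section{Introduction}

The Kolmogorov complexity of an object is the length of its shortest
description. Quantum versions of this notion have been based on classical
descriptions~\cite{Vit}, on quantum descriptions~\cite{BDL}, and on a universal
semi-density matrix~\cite{Gac}. Each invites the question of what the
impossibility of cloning means for an individual state. Vit\'anyi~\cite{Vit}
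and G\'acs~\cite{Gac} estimated the complexity of several copies of a state,
and Epstein~\cite{Eps} bounded the algorithmic information that a unitary map
can duplicate.

We work with the deterministic-control quantum Turing machine (dcq-TM) of
Mateus, Sernadas and Souto~\cite{MSS}. Lemus et al.~\cite{LFMPS} extended this
model to mixed states, and defined $\K(\rho)$ as the length of a shortest
program that approximates $\rho$ to any requested precision. Their algorithmic
no-cloning theorem \cite[Theorem~5.7]{LFMPS} says that, up to an additive
constant, every $n$-qubit state satisfies
\begin{equation}\label{eq:old}
  \K(\rho)\le \K(\rho\otimes\rho\mid\rho)+2n+2\log n .
\end{equation}
Their proof, the only one we know of, studies the states that a program copies
\emph{approximately}. It needs a quantitative no-cloning inequality, a bound on
families of nearly orthogonal mixed states (obtained by a perturbed
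Gram--Schmidt process and Uhlmann's theorem), and a calculation that carries
several error thresholds through a two-phase algorithm.

We keep their plan of first choosing an entry of a short list and then refining
it, but we apply it to the states that the program copies \emph{to every
precision}. These states are exactly orthogonal, by the fidelity argument of
Barnum, Caves, Fuchs, Jozsa and Schumacher~\cite{BCFJS}, so counting and
separating them is immediate. We never need to test whether a state belongs to
this set. It suffices to recognize when some balls cover the set, and
compactness allows this. That last principle is standard in computable
analysis; see~\cite{LZ,LP} for its use on finite closed sets. We prove the
instance we need.

\subsection{Overview of results}

\begin{itemize}
\item Our main result is a short proof of~\eqref{eq:old} for all states, with
$2n$ improved to $n$ (Theorem~\ref{thm:main}). The coefficient of $n$ cannot be
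lowered further. From~\cite{LFMPS} we use only the model and its definitions.

\item The other long proof in~\cite{LFMPS} is that of the chain rule
\cite[Theorem~6.2]{LFMPS}. We give no new proof of that statement, because it
is false under the input convention of~\cite{LFMPS}, in which a program must
accept every encoding of a given density matrix. Theorem~\ref{thm:chain} gives
three-qubit counterexamples.
\end{itemize}

Section~\ref{sec:prelim} collects definitions and standard facts.
Section~\ref{sec:clone} contains the whole proof of the main result.
Section~\ref{sec:chain}, which that proof does not use, treats the chain rule,
and Section~\ref{sec:disc} closes with a comparison of the two proofs.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $n$ and $k$ are positive integers, and $O(1)$ terms
depend only on the reference machines.

\subsection{Quantum states}

Let $\Dn$ be the compact set of $n$-qubit density matrices. Write
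$D(\sigma,\tau)=\frac12\|\sigma-\tau\|_1$ for the trace distance and
$F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1^2\in[0,1]$ for the fidelity. We use
the following textbook facts \cite[Chapter~9]{NC}.
\begin{itemize}
\item $D$ is a metric, channels do not increase it, and
$D(\sigma\otimes\sigma,\tau\otimes\tau)\le 2D(\sigma,\tau)$.
\item $F$ is continuous, channels do not decrease it, and
$F(\sigma\otimes\sigma,\tau\otimes\tau)=F(\sigma,\tau)^2$.
\item $F(\sigma,\tau)=1$ only if $\sigma=\tau$. If $F(\sigma,\tau)=0$, then
$\sigma$ and $\tau$ have orthogonal supports and $D(\sigma,\tau)=1$.
\end{itemize}
Given $n$ and a rational $\varepsilon\in(0,1)$, one can compute a finite
$\varepsilon$-net of $\Dn$ made of rational matrices.\footnote{Take all
$AA^\dagger/\tr(AA^\dagger)$, where $A\neq0$ has entries whose real and
imaginary parts are integers in $[-R,R]$, with
$R=\lceil2^{n+1}/\varepsilon\rceil$. Rounding $R\sqrt\sigma$ entrywise gives
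such an $A$, and
$D(AA^\dagger/\tr(AA^\dagger),\sigma)\le\|A/\|A\|_2-\sqrt\sigma\|_2\le2^{n+1}/R$.}

\subsection{Complexity in the dcq-TM model}

A dcq-TM is a deterministic Turing machine with an additional tape of qubits,
to which it applies gates from a fixed finite universal set with computable
entries. It can carry out any classical computation and run any circuit over
these gates. Its control reads only the classical tape, which holds the
classical input and the \emph{number} of input qubits. These data therefore
determine whether it halts, which gates it applies, and which qubits form its
output. If it halts, it applies a channel that we can compute by simulating the
control.

A state is \emph{directly computable} if some circuit over the gate set
prepares it from $\lvert0\cdots0\rangle$, with ancillas discarded. We specify
such a state by its circuit, from which its matrix is computable. By
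purification and universality of the gates, these states are dense in $\Dn$.

\begin{definition}[\cite{LFMPS}]
Fix a universal dcq-TM $\mathsf U$. The complexity $\K(\rho\mid\sigma)$ is the
least length of a program $p$ such that, for every $k$, the machine $\mathsf U$
on classical input $(p,k)$ and quantum input $\sigma$ outputs a state within
trace distance $1/k$ of $\rho$. It is $\infty$ if there is no such program.
The complexity $\K(\rho)$ is defined in the same way with no quantum input.
\end{definition}

As in~\cite{LFMPS}, universality means that programs for any other dcq-TM
translate into programs for $\mathsf U$ that are only $O(1)$ bits longer.

\section{The complexity of cloning}\label{sec:clone}

Fix $n$ and a program $t$ that, for every $k$, halts on $n$-qubit inputs with a
$2n$-qubit output. Let $T_k$ be the channel that it applies at precision $k$.
The set of states cloned by $t$ is
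\begin{equation}
  S=\bigl\{\sigma\in\Dn:\ D(T_k(\sigma),\sigma\otimes\sigma)\le 1/k
  \text{ for all } k\bigr\}.
\end{equation}

\begin{lemma}\label{lem:orth}
Distinct states in $S$ are at trace distance $1$, and $|S|\le2^n$.
\end{lemma}

\begin{proof}
For distinct $\sigma,\tau\in S$,
\[
  F(\sigma,\tau)\le\lim_{k\to\infty}F(T_k(\sigma),T_k(\tau))
  =F(\sigma\otimes\sigma,\tau\otimes\tau)=F(\sigma,\tau)^2 .
\]
Since $F(\sigma,\tau)<1$, this forces $F(\sigma,\tau)=0$. So the states of $S$
have pairwise orthogonal supports in a space of dimension $2^n$.
\end{proof}

\begin{lemma}\label{lem:verify}
There is a procedure that, given $t$, $n$ and a program for a computable
$1$-Lipschitz function $h:\Dn\to\mathbb R$, halts if and only if $h>0$ on $S$.
\end{lemma}

\begin{proof}
For $j\ge1$ let
\[
  g_j(\sigma)=\max\Bigl\{h(\sigma),\
  \max_{k\le j}\bigl(D(T_k(\sigma),\sigma\otimes\sigma)-1/k\bigr)\Bigr\}.
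\]
The compact sets $\{g_j\le0\}$ decrease with $j$, and their intersection is
$S\cap\{h\le0\}$. Hence $h>0$ on $S$ if and only if one of them is empty, that
is, $\min_{\Dn}g_j>0$ for some $j$. Each $g_j$ is computable and $3$-Lipschitz,
so evaluating it on nets gives its minimum to any precision. The procedure
approximates all these minima in parallel and halts when one is seen to be
positive.
\end{proof}

When this procedure halts, we say that it \emph{certifies} $h$.

\begin{theorem}\label{thm:main}
Every $n$-qubit state $\rho$ satisfies
\begin{equation}
  \K(\rho)\le\K(\rho\otimes\rho\mid\rho)+n+2\log n+O(1).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the right side is finite. Let $t$ be a shortest program for
$\rho\otimes\rho$ given $\rho$. Because the control is classical, $t$ halts
with a $2n$-qubit output on all $n$-qubit inputs and for all $k$. So $S$ is
defined, and $\rho\in S$. Consider Algorithm~\ref{alg:main}, in which each
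search dovetails Lemma~\ref{lem:verify} over all candidates in a fixed order.

\begin{algorithm}[ht]
\caption{Preparing a state from a program that clones it.}\label{alg:main}
\DontPrintSemicolon
\textbf{Parameters:} $t$, $n$, and an index $m\in\{1,\dots,2^n\}$.\;
\textbf{Input:} a precision $k$.\;
\textbf{1.} Search for directly computable $c_1,\dots,c_{2^n}\in\Dn$ such that
the function
\[ h_1(\sigma)=\tfrac13-\min_i D(\sigma,c_i) \]
is certified.\;
\textbf{2.} Search for a directly computable $c\in\Dn$ such that the function
\[ h_2(\sigma)=\max\bigl\{D(\sigma,c_m)-\tfrac13,\ \tfrac1k-D(\sigma,c)\bigr\} \]
is certified. Prepare and output $c$.\;
\end{algorithm}

Step~1 asks for $2^n$ open balls of radius $1/3$, repetitions allowed, that
cover $S$. It ends because $|S|\le2^n$ and the directly computable states are
dense. The list it finds depends only on $t$ and $n$. We can therefore fix,
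independently of $k$, an index $m$ with $D(\rho,c_m)<1/3$.

By Lemma~\ref{lem:orth}, every other $\sigma\in S$ has $D(\sigma,c_m)>2/3$, and
so $h_2(\sigma)>0$ whatever $c$ is. At $\sigma=\rho$ the first entry of the
maximum is negative. Thus $h_2>0$ on $S$ if and only if $D(\rho,c)<1/k$. By
density Step~2 ends, and its output is within $1/k$ of $\rho$.

To specify the parameters, write $n$ in self-delimiting form with
$2\log n+O(1)$ bits, then $m-1$ with exactly $n$ bits, and then $t$.
\end{proof}

\begin{remark}
The coefficient of $n$ is optimal. A single program, which applies
controlled-NOT gates, clones every basis state $\rho=\proj{x}$ with
$x\in\{0,1\}^n$, for all $n$. So these states have
$\K(\rho\otimes\rho\mid\rho)=O(1)$. There are $2^n$ of them and fewer than
$2^n$ programs of length below $n$, so one of them has $\K(\rho)\ge n$.
\end{remark}

\section{On the chain rule}\label{sec:chain}

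In \cite[Sections~2.2 and~3.2]{LFMPS}, the matrix $\bsigma$ of a computable
state $\sigma$ is encoded by any index of a Turing machine that approximates
its entries, and a program with input $\bsigma$ has to work for every such
encoding. Accordingly, $\K(\rho\mid\bsigma)$ is the least length of a program
that, given any such index and any $k$, outputs a state within $1/k$ of $\rho$.
The chain rule \cite[Theorem~6.2]{LFMPS} asserts that
\begin{equation}\label{eq:chain}
  \K(\rho)=\K(\sigma)+\K(\rho\mid\bsigma)+O\bigl(\log(n\K(\rho))\bigr)
\end{equation}
whenever $\sigma$ is the reduced state of an $n$-qubit state $\rho$ on its
first $m$ qubits, $1<m\le n$.

The obstruction to~\eqref{eq:chain} is classical. Let $\C(y\mid u)$ denote
plain conditional Kolmogorov complexity. For an infinite binary sequence $x$,
let $\C(x)$ be the least length of a program that prints $x$ bit by bit on an
optimal machine. The next construction is in the style of the game arguments
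of~\cite{DSV,MSV,Ver}.

\begin{lemma}\label{lem:game}
For every $r\ge1$ there are a binary string $u$ and an integer
$y\in\{1,\dots,2^r\}$ such that $\C(u0^\infty)\ge r$ and $\C(y\mid u)\ge r$,
while a program of length $r+O(1)$ prints $y$ followed by $u0^\infty$.
\end{lemma}

\begin{proof}
Call a program \emph{short} if its length is below $r$. There are fewer than
$2^r$ short programs. We maintain a string $u$ and, for each label in
$\{1,\dots,2^r\}$, one active \emph{printer}, whose output so far is a prefix
of $u0^\infty$. Initially $u$ and all outputs are empty. Stage $s=1,2,\dots$
has two parts.
\begin{enumerate}
\item Let $y$ be the least label that no short program produces from the
current $u$ within $s$ steps. The printer of $y$ prints its next bit of
$u0^\infty$.
\item Let $\ell$ be the maximum of $|u|$ and the output lengths of the other
active printers, and let $v$ consist of the first $\ell$ bits of $u0^\infty$.
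If the output of some short program after $s$ steps begins with $v0$, replace
$u$ by $v1$, retire the printer of $y$, and give $y$ a new printer with empty
output.
\end{enumerate}
A replacement preserves the invariant, since the outputs of the other active
printers are prefixes of $v$. It extends $u$, and the short program that caused
it disagrees with every later value of $u$. So each short program causes at
most one replacement, and $u$ changes fewer than $2^r$ times.

Once $u$ is final, $y$ is nondecreasing, so it too becomes final, and then
$\C(y\mid u)\ge r$. From that stage on, $\ell$ and $v$ are constant. A short
program printing $u0^\infty$ would eventually print $v0$ and cause another
replacement. Hence $\C(u0^\infty)\ge r$.

The last printer of the final label $y$ prints all of $u0^\infty$. Fewer than
$2^{r+1}$ printers are ever created, so its number in order of creation can be
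written with exactly $r+1$ bits. From this string a fixed machine reads off
$r$, simulates the construction until that printer appears, prints its label,
and then copies its output.
\end{proof}

\begin{theorem}\label{thm:chain}
For every $r\ge1$ there is a three-qubit state $\rho=\sigma\otimes\tau$, with
$\sigma$ on two qubits and both factors rational and diagonal, such that
\[
  \K(\rho)\le r+O(1),\qquad \K(\sigma)\ge r-O(1),\qquad
  \K(\rho\mid\bsigma)\ge r-O(1).
\]
Hence~\eqref{eq:chain} is false under the input convention stated above.
\end{theorem}

\begin{proof}
Take $u$ and $y$ from Lemma~\ref{lem:game}, let $x=u0^\infty$, and put
\[
  a=\sum_{i\ge1}2x_i3^{-i},\qquad
  \sigma=\diag(a,1-a)\otimes\proj{0},\qquad
  \tau=\diag(1/y,\,1-1/y).
\]
The program that prints $y$ and $x$ lets us approximate the matrix of $\rho$,
and hence search for a directly computable state within $1/k$ of $\rho$. This
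gives the first bound.

Simulating a program for $\sigma$ gives arbitrarily good approximations to $a$.
These determine the bits of $x$, since sequences that first differ at position
$i$ give numbers at least $3^{-i}$ apart. So $r\le\C(x)\le\K(\sigma)+O(1)$.

Finally, from $u$ we can compute the rational matrix of $\sigma$, and hence an
index for it. Simulating a program for $\rho$ given $\bsigma$ on this index, we
approximate $1/y$ until $y$ is determined. So
$r\le\C(y\mid u)\le\K(\rho\mid\bsigma)+O(1)$.

Thus $\K(\sigma)+\K(\rho\mid\bsigma)-\K(\rho)\ge r-O(1)$, whereas the error
term in~\eqref{eq:chain} is $O(\log r)$.
\end{proof}

\begin{remark}
The same proof applies if $\bsigma$ is supplied as its list of rational
entries, or through an arbitrary oracle for approximations, since $u$ provides
both. We make no claim about variants in which the condition is a specially
chosen index, such as a shortest one.

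In the proof of~\eqref{eq:chain} in~\cite{LFMPS}, the index that describes
$\sigma$ is chosen after the precision $k$, whereas $\K(\sigma)$ requires one
program for all $k$. For infinite sequences, these two kinds of description are
known to differ by more than any computable bound~\cite{DSV}.
\end{remark}

\section{Discussion}\label{sec:disc}

The original proof of~\eqref{eq:old} fixes in advance a precision at which the
approximately clonable states form well-separated clusters, and its technical
lemmas serve to compute such precisions. Algorithm~\ref{alg:main} instead waits
until a cover is certified, and compactness guarantees that the wait ends. This
costs nothing, because $\K$ does not charge for running time. The only quantum
ingredient left is the inequality $F\le F^2$ of Lemma~\ref{lem:orth}.

Our argument gives no running-time bound, so a time-bounded version of
Theorem~\ref{thm:main} would need further ideas. We also leave open which form
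of conditioning gives a valid chain rule for $\K$.

\begin{thebibliography}{99}

\bibitem{BCFJS} H.~Barnum, C.~M. Caves, C.~A. Fuchs, R.~Jozsa and
B.~Schumacher. Noncommuting mixed states cannot be broadcast.
\emph{Phys. Rev. Lett.} 76, 2818--2821 (1996).

\bibitem{BDL} A.~Berthiaume, W.~van Dam and S.~Laplante. Quantum Kolmogorov
complexity. \emph{J. Comput. Syst. Sci.} 63, 201--221 (2001).

\bibitem{DSV} B.~Durand, A.~Shen and N.~Vereshchagin. Descriptive complexity of
computable sequences. \emph{Theoret. Comput. Sci.} 271, 47--58 (2002).

\bibitem{Eps} S.~Epstein. Algorithmic no-cloning theorem. arXiv:1808.04213.

\bibitem{Gac} P.~G\'acs. Quantum algorithmic entropy. \emph{J. Phys. A} 34,
6859--6880 (2001).

\bibitem{LFMPS} M.~Lemus, R.~Faleiro, P.~Mateus, N.~Paunkovi\'c and A.~Souto.
Quantum Kolmogorov complexity and quantum correlations in deterministic-control
quantum Turing machines. \emph{Quantum} 8, 1230 (2024). arXiv:2305.14252.

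\bibitem{LP} S.~Le Roux and A.~Pauly. Finite choice, convex choice and finding
roots. arXiv:1302.0380.

\bibitem{LZ} S.~Le Roux and M.~Ziegler. Computable closed Euclidean subsets
with and without computable points. arXiv:cs/0610080.

\bibitem{MSS} P.~Mateus, A.~Sernadas and A.~Souto. Universality of quantum
Turing machines with deterministic control. \emph{J. Logic Comput.} 27, 1--19
(2017).

\bibitem{MSV} A.~Muchnik, A.~Shen and M.~Vyugin. Game arguments in
computability theory and algorithmic information theory. arXiv:1204.0198.

\bibitem{NC} M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and
Quantum Information}. Cambridge University Press, 2000.

\bibitem{Ver} N.~Vereshchagin. Descriptive complexity of computable sequences
revisited. arXiv:1902.01279.

\bibitem{Vit} P.~M.~B. Vit\'anyi. Quantum Kolmogorov complexity based on
classical descriptions. \emph{IEEE Trans. Inf. Theory} 47, 2464--2479 (2001).

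\end{thebibliography}
\end{document}
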